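# The Exact Maximum Principle for the Graph Laplacian Regularized Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the graph Laplacian regularized estimator of $\Theta$ in the model $Y=\Theta X+\Omega$, one vertex at a time. With a single feature, the estimator is a weighted average and never leaves the range of the unregularized estimates. With several features this maximum principle fails, and we determine by how much. If the unregularized estimates lie in a ball, the regularized ones lie in the concentric ball enlarged by the factor
$$\Big(1+\tfrac13+\tfrac15+\dots+\tfrac1{2m-1}\Big)^{1/2},$$
where $m$ is the number of vertices. On every connected graph, no smaller factor works for all edge weights and all $X$. The proof identifies the closed convex hull of the regularization paths: its extreme points are the hierarchical clusterings of the graph. For a fixed $X$, the optimal factor equals the maximal length of a gradient flow. On expanders of bounded degree and logarithmic girth it is $(\frac12+o(1))\sqrt{\log\log m}$. We deduce an error bound for each vertex that allows data-dependent tuning and requires only finite noise variance.

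## 1 Introduction

Yang, Dong and Toni (2019) analyze least squares estimation of a matrix $\Theta$ whose rows sit on the vertices of a graph, with the penalty $tr(\Theta^TL\Theta)$. Their motivating example is a recommender system, in which each row holds the preferences of one user. They bound the Frobenius norm of the error, which aggregates over all users.

An individual user has a different concern. *How far can regularization move her estimate? Can it place her outside the range of the whole population?*

It is tempting to say no, since the penalty only pulls neighbors together. This is correct when there is one feature. In general, however, each eigendirection of $XX^T$ is smoothed at its own scale. A user may inherit one coordinate from her close friends and another from a much larger community, and the combination may resemble nobody. We ask how large this effect can be.

Our contributions are the following:

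- we find the exact constant in the maximum principle, for every number of vertices and features (Theorem 1);
- we show that the whole regularization path is a mixture of hierarchical clusterings, and that every such clustering occurs as a limit (Theorem 2);
- we find the exact constant for each fixed $X$, and sharp bounds in terms of the condition number and the spectral gap (Theorems 3 and 4);
- we bound the error at each vertex, uniformly in the regularization parameter (Corollary 2).

Section 2 reviews earlier work and Section 3 defines the estimator. Section 4 states the results. Section 5 proves the first two theorems, Section 6 gives numerical values, and Section 7 concludes. The remaining proofs are in the appendices.

**Notations.** We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set. Row $i$ of a matrix $Z$, viewed as a column vector, is $Z_i$, and $\|Z\|_{2,\infty}=\max_i|Z_i|$. The Frobenius norm is $\|\cdot\|_F$, the operator norm is $\|\cdot\|$, and $\preceq$ is the positive semidefinite order. Logarithms are natural unless a base is shown.

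## 2 Related work

Most guarantees for Laplacian regularization concern aggregate error; see Yang et al. (2019), Green et al. (2021) and Tyagi (2025). García Trillos and Murray (2020) obtain uniform bounds for scalar responses from the maximum principle. Sharp constants in maximum principles for systems of differential equations are the subject of Kresin and Maz'ya (2012). We know of no earlier treatment of this question for the multi-feature Laplacian estimator.

Harmonic analysis provides vector-valued $L^p$ inequalities for Markov semigroups when $1<p<\infty$ (Stein, 1970; Xu, 2015). Taking $p$ of order $\log m$ is a standard way to turn these into uniform bounds, up to constants. Their proofs use dilations to a larger probability space, such as that of Rota (1962). Theorem 2 plays a similar role but stays on the original $m$ vertices, which is what makes an exact answer possible.

Our main tool is the random spanning forest studied by Avena and Gaudillière (2018). Pilavcı et al. (2021) showed that, for one value of the regularization parameter, Laplacian smoothing is the expected average over the trees of this forest. Mutný et al. (2020) use a related identity for general determinantal sampling. Avena and Gaudillière couple the forests across parameter values, but their trees both merge and split. Avena et al. (2024) study monotonicity in the parameter, and Le Jan (2025) gives an explicit monotone coupling on the complete graph. On a general graph we obtain one from the domination theorem of Lyons (2003). Thus Lemmas 1 and 2 below are known. We have not found their combination in Theorem 2, or its consequences, in the literature.

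Gupta, Balakrishnan and Ramdas (2021) proved that the longest gradient flow on a quadratic with condition number $\kappa$, started at unit distance from the minimizer, has length of order $\sqrt{\log\kappa}$. Their lower bound is $0.45\sqrt{\log\kappa}$, and their upper bound has a larger constant. Theorem 3 connects this quantity to the estimator and shows that the true constant is $1/2$.

## 3 Graph Laplacian regularized estimator

### 3.1 Graph Laplacian and smoothing

Let $\mathcal G=(V,E)$ be a connected graph with $m\ge2$ vertices and positive edge weights $w_e$. Its Laplacian $L$ is the symmetric matrix with
$$f^TLf=\sum_{\{x,y\}\in E}w_{xy}(f_x-f_y)^2.$$
Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_m$. The matrix $e^{-tL}$ is the transition matrix of the random walk that crosses each edge $e$ at rate $w_e$. Consequently the smoother
$$R_t=(I+tL)^{-1}=\int_0^\infty e^{-u}e^{-utL}\,du,\qquad t\ge0,$$
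is symmetric and nonnegative entrywise, and its rows sum to one.

### 3.2 The estimation problem

We observe $Y=\Theta^*X+\Omega\in\mathbb R^{m\times n}$, where $X\in\mathbb R^{k\times n}$ is known and has rank $k$. For $\alpha\ge0$, the estimator is
$$\hat\Theta(\alpha)=\arg\min_{\Theta\in\mathbb R^{m\times k}}\ \frac1{2n}\|Y-\Theta X\|_F^2+\alpha\,tr(\Theta^TL\Theta).\tag{1}$$
Let $S=XX^T/n$, and let $Z=YX^T(XX^T)^{-1}$ be the unregularized estimate. Setting the gradient of (1) to zero gives
$$\hat\Theta S+2\alpha L\hat\Theta=ZS.\tag{2}$$
Every positive definite $S$ arises from some $X$.

## 4 Vertexwise error analysis

### 4.1 Key notations

Let $u_1,\dots,u_k$ be orthonormal eigenvectors of $S$, with eigenvalues $s_1\ge\dots\ge s_k>0$. Define a linear map $T=T_{L,S}$ on $\mathbb R^{m\times k}$ by
$$(TZ)u_j=R_{1/s_j}Zu_j,\qquad\text{equivalently}\qquad TZ=\int_0^\infty e^{-tL}ZSe^{-tS}\,dt.\tag{3}$$
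By (2), $\hat\Theta(\alpha)=T_{2\alpha L,S}Z$. We absorb $2\alpha$ into the weights until Corollary 2. The quantity we study is
$$\Lambda(L,S)=\max\{\|TZ\|_{2,\infty}:\ \|Z\|_{2,\infty}\le1\}.$$

The map $T$ fixes matrices whose rows are all equal. Hence, if the rows of $Z$ lie in a ball of radius $r$, those of $TZ$ lie in the concentric ball of radius $\Lambda r$. If $S$ is a multiple of the identity, then $\Lambda=1$. Rotating the features does not change $\Lambda$, so in proofs we may take $S$ diagonal.

The constant has two other meanings. Since $T$ commutes with right multiplication by $S^{1/2}$, it is the best constant in $\|\hat\Theta X\|_{2,\infty}\le\Lambda\|Y\|_{2,\infty}$. Since $T$ is self-adjoint, it is also the largest total displacement of all rows of $\hat\Theta$ that a unit change in one row of $Z$ can cause.

### 4.2 Hierarchies

For $F\subseteq E$, let $\Pi_F$ be the orthogonal projection that replaces a signal by its average on each connected component of $(V,F)$. A *hierarchy* of length $N$ is a tuple
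$$(\Pi_{F_1},\dots,\Pi_{F_N})\qquad\text{with}\qquad F_1\subseteq\dots\subseteq F_N\subseteq E.$$
It describes averaging over connected clusters that can merge but never split.

### 4.3 Main results

Define
$$\omega_m=\sum_{r=1}^m\frac1{2r-1},\qquad \omega_{m,k}=\max\ \sum_{j=1}^k\frac{c_j-c_{j-1}}{c_j+c_{j-1}},$$
where the maximum is over integers $0=c_0<c_1\le\dots\le c_k\le m$.

**Theorem 1.** *For every connected graph on $m$ vertices and every $k\ge1$,*
$$\sup\ \Lambda(L,S)^2=\omega_{m,k},\tag{4}$$
*where the supremum is over positive edge weights and positive definite $k\times k$ matrices $S$. Moreover, $\omega_{m,k}\le\omega_m\le1+\frac12\log m$, and $\omega_{m,k}=\omega_m$ when $k\ge m$.*

We draw three conclusions.

(a) No constant works for all graphs, since $\omega_m\sim\frac12\log m$.

(b) The failure is mild. With a million vertices the factor is below $2.81$, however many features there are and however badly $X$ is conditioned.

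(c) Once the weights are free, the topology is irrelevant. A path and a complete graph have the same worst case.

Theorem 1 rests on the following description of the regularization path.

**Theorem 2.** *Fix a graph $\mathcal G$ and $N\ge1$.*

*(i) For all edge weights and all $0\le t_1\le\dots\le t_N$, there is a random hierarchy with $\mathbb E\,\Pi_{F_j}=R_{t_j}$ for every $j$.*

*(ii) Every hierarchy is a limit of tuples $(R_{t_1},\dots,R_{t_N})$ with positive weights and $0<t_1<\dots<t_N$.*

*Hence the closed convex hull of these tuples is a polytope whose extreme points are exactly the hierarchies.*

Maximizing a continuous convex function of the path over weights and parameters is therefore a finite problem about cluster averages.

We next fix $S$ and vary the graph. Let
$$\ell(S)=\max_{|a|=1}\int_0^\infty|Se^{-tS}a|\,dt.$$
This is the greatest length of a trajectory of the gradient flow $p'=-Sp$ that starts on the unit sphere.

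**Theorem 3.** *(i) For every positive definite $S$, the supremum of $\Lambda(L,S)$ over all finite weighted graphs equals $\ell(S)$. Unweighted trees give the same supremum.*

*(ii) As $S$ ranges over positive definite matrices of all sizes with condition number at most $\kappa$,*
$$\tfrac14\log\kappa\ \le\ \sup_S\ell(S)^2\ \le\ \tfrac14\log\kappa+\tfrac98.\tag{5}$$

Now we fix the weighted graph and vary $S$, again over all sizes. Yang et al. (2019) argue that a large $\lambda_2$ improves accuracy. For the maximum principle, a spectral gap replaces $\log m$ by $\log\log m$, and in general no more.

**Theorem 4.** *(i) If all weighted degrees are at most $d$, then*
$$\sup_S\Lambda(L,S)\le4+\frac12\sqrt{\log\frac{d\,(2+\log m)}{\lambda_2}}.\tag{6}$$

*(ii) Fix $d\ge3$ and $c>0$. For unweighted $d$-regular graphs with $\lambda_2\ge c$ and girth at least $c\log m$, as $m\to\infty$,*
$$\sup_S\Lambda(L,S)=\big(\tfrac12+o(1)\big)\sqrt{\log\log m}.$$

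The Ramanujan graphs of Lubotzky, Phillips and Sarnak (1988) satisfy the hypotheses of (ii).

The extremal examples for Theorem 1 use widely separated weights. Up to a constant factor, the unweighted path is already extremal in all three parameters at once.

**Corollary 1.** *With $m$ vertices, $k$ features and condition number at most $\kappa$,*
$$\Lambda(L,S)^2\le\min\big\{k,\ 1+\tfrac12\log m,\ \tfrac98+\tfrac14\log\kappa\big\}.$$
*On the unweighted path, some such $S$ satisfies*
$$\Lambda(L,S)\ge0.23\sqrt{\min\{k,\lfloor\log_2m\rfloor,\lfloor\log_4\kappa\rfloor\}}.$$

Finally we return to the estimation error. Split its $i$-th row into bias and noise:
$$\hat\Theta_i(\alpha)-\Theta_i^*=b_i(\alpha)+\nu_i(\alpha),\qquad b_i(\alpha)=\mathbb E\,\hat\Theta_i(\alpha)-\Theta^*_i.$$

**Corollary 2.** *Let $X$ be fixed, and let the rows of $\Omega$ be i.i.d. with mean zero and covariance $\preceq\sigma^2I_n$. For every vertex $i$ and all $\alpha,\alpha_0\ge0$,*
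$$|b_i(\alpha)|\le\sqrt{\omega_m-\tfrac{13}{12}}\ \max_x|\Theta^*_x-\Theta^*_i|,\tag{7}$$
$$|b_i(\alpha)|\le2\alpha\,\Lambda(2\alpha L,S)\,\|L\Theta^*S^{-1}\|_{2,\infty},\tag{8}$$
$$\mathbb E\sup_{\alpha\ge\alpha_0}|\nu_i(\alpha)|^2\le\frac{4\sigma^2}n\sum_{j=1}^k\big[(s_jI+2\alpha_0L)^{-1}\big]_{ii}\le\frac{4\sigma^2}n\sum_{j=1}^k\Big(\frac1{ms_j}+\frac1{s_j+2\alpha_0\lambda_2}\Big).\tag{9}$$
*For $k\ge m$, on every connected graph, the constant in (7) is the best one valid for all weights and all $S$.*

These bounds can be read as follows.

(a) The constant in (7) exceeds one exactly when $m\ge10$. From ten users on, and not before, a user's noiseless estimate can be farther from her true preferences than any other user's preferences are.

(b) Bounds (8) and (9) show the roles of the alignment $L\Theta^*$ and the gap $\lambda_2$ at a single vertex. The terms $1/(ms_j)$ come from the average over vertices, which the penalty does not shrink. Assumption 1 of Yang et al. (2019) treats this component as negligible. We need neither that assumption nor their rank condition.

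(c) The supremum in (9) is inside the expectation. Each vertex may therefore choose its own $\alpha\ge\alpha_0$ after seeing the data.

## 5 Proofs

### 5.1 Lemmas

Let $J$ be a positive semidefinite matrix indexed by $E$, with principal submatrices $J_F$. Define a probability measure on subsets of $E$ by
$$\mathbb P_J(F)=\frac{\det J_F}{\det(I+J)}.$$
This is the determinantal measure with kernel $J(I+J)^{-1}$.

**Lemma 1** (Lyons, 2003; see Lyons, 2014, equation (2.12) and Theorem 2.9). *If $J,J'\succeq0$ commute and $J(I+J)^{-1}\preceq J'(I+J')^{-1}$, then $\mathbb P_{J'}$ stochastically dominates $\mathbb P_J$. Equivalently, by Strassen's theorem, one can couple $F\sim\mathbb P_J$ and $F'\sim\mathbb P_{J'}$ so that $F\subseteq F'$.*

Let $B$ be the weighted incidence matrix. Its row for the edge $\{x,y\}$ has entries $\sqrt{w_{xy}}$ and $-\sqrt{w_{xy}}$ at $x$ and $y$, so that $L=B^TB$.

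**Lemma 2** (Pilavcı et al., 2021). *If $F\sim\mathbb P_{tBB^T}$, then $\mathbb E\,\Pi_F=R_t$.*

The last lemma is an inequality of Hardy type.

**Lemma 3.** *Let $i\in C_1\subseteq\dots\subseteq C_k\subseteq V$, and put $c_j=|C_j|$ and $c_0=0$. For $Z\in\mathbb R^{m\times k}$, define $h\in\mathbb R^k$ by $h_j=c_j^{-1}\sum_{x\in C_j}Z_{xj}$.*

*(i) The maximum of $|h|^2$ over $\|Z\|_{2,\infty}\le1$ is $\sum_{j=1}^k\frac{c_j-c_{j-1}}{c_j+c_{j-1}}$.*

*(ii) Under the further constraint $Z_i=0$, the maximum is at most $\omega_m-\frac{13}{12}$. Equality holds if each of $1,\dots,m$ occurs among the $c_j$.*

Lemmas 2 and 3 are proved in Section 5.4.

### 5.2 Proof of Theorem 2

(i) The matrices $J_j=t_jBB^T$ commute, and $J_j(I+J_j)^{-1}$ increases with $j$. By Lemma 1, each consecutive pair of measures $\mathbb P_{J_j}$, $\mathbb P_{J_{j+1}}$ has a monotone coupling. Draw $F_1\sim\mathbb P_{J_1}$, and draw $F_{j+1}$ given $F_j$ according to the $j$-th coupling. Then $F_1\subseteq\dots\subseteq F_N$ and $F_j\sim\mathbb P_{J_j}$. Lemma 2 gives $\mathbb E\,\Pi_{F_j}=R_{t_j}$.

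(ii) Given $F_1\subseteq\dots\subseteq F_N$, let $l(e)$ be the first $j$ with $e\in F_j$, or $N+1$ if there is none. For $0<\varepsilon<1$ put
$$w_e=\varepsilon^{2l(e)},\qquad t_j=\varepsilon^{-2j-1}.$$
Then $t_jw_e\ge1/\varepsilon$ for $e\in F_j$, and $t_jw_e\le\varepsilon$ otherwise. Split $t_jL=L'+L''$ according to these two classes of edges.

The kernel of $L'$ is the range of $\Pi_{F_j}$. Also, $L'$ dominates $1/\varepsilon$ times the unweighted Laplacian of $(V,F_j)$, so its nonzero eigenvalues tend to infinity as $\varepsilon\to0$. Thus $(I+L')^{-1}\to\Pi_{F_j}$. By the resolvent identity,
$$\|R_{t_j}-(I+L')^{-1}\|\le\|L''\|\le2m\varepsilon.$$
Hence $R_{t_j}\to\Pi_{F_j}$ for every $j$.

By (i) and (ii), the closed convex hull equals the convex hull of the finitely many hierarchies. Each hierarchy is extreme, because an orthogonal projection is an extreme point of $\{A:0\preceq A\preceq I\}$. ∎

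### 5.3 Proof of Theorem 1

*Upper bound.* Take $S$ diagonal and $\|Z\|_{2,\infty}\le1$, and fix a vertex $i$. Apply Theorem 2(i) with $t_j=1/s_j$, and let $C_j$ be the component of $i$ in $(V,F_j)$. These random sets are nested, and (3) gives
$$(TZ)_{ij}=\mathbb E\Big[\frac1{|C_j|}\sum_{x\in C_j}Z_{xj}\Big].$$
In the notation of Lemma 3, $(TZ)_i=\mathbb Eh$. Therefore $|(TZ)_i|^2\le\mathbb E|h|^2\le\omega_{m,k}$.

*Lower bound.* Choose $c_1,\dots,c_k$ attaining $\omega_{m,k}$. Since $\mathcal G$ is connected, we can list its vertices, starting from $i$, so that every initial segment is connected. Let $C_j$ consist of the first $c_j$ vertices, and let $F_j$ consist of the edges inside $C_j$. Take $Z$ attaining the maximum in Lemma 3(i).

Use the weights and parameters from Theorem 2(ii), with $S=\mathrm{diag}(1/t_1,\dots,1/t_k)$. Then $(TZ)_i\to h$ and $|h|^2=\omega_{m,k}$. This proves (4).

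*Comparison with $\omega_m$.* For integers $0\le p<q$, Cauchy–Schwarz gives
$$\sum_{r=p+1}^q\frac1{2r-1}\ge\frac{(q-p)^2}{q^2-p^2}=\frac{q-p}{q+p}.$$
Hence $\omega_{m,k}\le\omega_m$. For $k\ge m$, the choice $c_j=\min(j,m)$ gives equality. Finally, $\frac1{2r-1}\le\int_{r-1}^r\frac{du}{2u}$ for $r\ge2$ by convexity, so $\omega_m\le1+\frac12\log m$. ∎

### 5.4 Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** For any matrix $M$, we have $\det(I+M^TM)=\det(I+MM^T)$. The right side is the sum of the Gram determinants of all subsets of rows of $M$. Let $M$ be $\sqrt tB$ with one extra row $v^T$.

Adding $v$ to the rows indexed by $F$ multiplies their Gram determinant by the squared distance from $v$ to their span. The orthogonal complement of that span consists of the signals that are constant on the components of $(V,F)$. The distance is therefore $|\Pi_Fv|$, and
$$\det(I+tL+vv^T)=\sum_{F\subseteq E}\det\big((tBB^T)_F\big)\,(1+v^T\Pi_Fv).$$
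The left side equals $\det(I+tL)(1+v^TR_tv)$. Dividing by $\det(I+tL)$ gives $v^TR_tv=v^T(\mathbb E\,\Pi_F)v$ for all $v$. Both matrices are symmetric, so they are equal. ∎

**Proof of Lemma 3.** (i) For $a\in\mathbb R^k$ put $\beta_l=(\sum_{j\ge l}a_j^2/c_j^2)^{1/2}$. Every nonnegative nonincreasing sequence $\beta$ arises in this way. If $x\in C_l\setminus C_{l-1}$, with $C_0=\emptyset$, then the coefficient vector of $Z_x$ in $\langle a,h\rangle$ has norm $\beta_l$. Hence
$$\max_Z\langle a,h\rangle=\sum_l(c_l-c_{l-1})\beta_l,\qquad |a|^2=\sum_l(c_l^2-c_{l-1}^2)\beta_l^2.$$
By Cauchy–Schwarz,
$$\Big(\max_Z\langle a,h\rangle\Big)^2\le|a|^2\sum_l\frac{c_l-c_{l-1}}{c_l+c_{l-1}}.$$
Equality holds for the nonincreasing sequence $\beta_l=1/(c_l+c_{l-1})$. Maximizing over unit vectors $a$ proves (i).

(ii) Number the vertices so that $i$ comes first and each $C_j$ is an initial segment. Now put $\beta_r=(\sum_{j:c_j\ge r}a_j^2/c_j^2)^{1/2}$ for $1\le r\le m$. Since $Z_i=0$ and $\beta_1\ge\beta_2$,
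$$\max_Z\langle a,h\rangle=\sum_{r=2}^m\beta_r,\qquad |a|^2=\sum_{r=1}^m(2r-1)\beta_r^2\ge4\beta_2^2+\sum_{r=3}^m(2r-1)\beta_r^2.$$
Cauchy–Schwarz gives
$$|h|^2\le\frac14+\sum_{r=3}^m\frac1{2r-1}=\omega_m-\frac{13}{12}.$$
If all sizes occur, every nonnegative nonincreasing $\beta$ is available. Equality then holds for $\beta_1=\beta_2=\frac14$ and $\beta_r=\frac1{2r-1}$ for $r\ge3$. ∎

## 6 Numerical illustration

The failure of the maximum principle can be checked by hand. Take one edge of unit weight, $\alpha=\frac12$ and $S=\mathrm{diag}(18,\frac29)$. The first rows of the two smoothers are $(0.95,0.05)$ and $(0.55,0.45)$. The unit vectors $Z_1=(0.8,0.6)$ and $Z_2=(0,1)$ then give $\hat\Theta_1=(0.76,0.78)$, whose squared norm is $1.186$. By Theorem 1, the supremum for two vertices is $4/3$.

The table evaluates the two optimal constants from their formulas.

| $m$ | 2 | 3 | 9 | 10 | 100 | $10^6$ |
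|---|---|---|---|---|---|---|
| Enlargement factor $\sqrt{\omega_m}$ | 1.155 | 1.238 | 1.442 | 1.461 | 1.812 | 2.809 |
| Bias factor $\sqrt{\omega_m-13/12}$ | 0.500 | 0.671 | 0.999 | 1.025 | 1.484 | 2.609 |

## 7 Conclusion

The multi-feature Laplacian estimator is a mixture of estimators that average different eigendirections over nested clusters. This description gives the exact constant in its maximum principle, and it controls the noise at each vertex along the whole regularization path. When the number of vertices and the condition number are both constrained, we have determined the constant only up to a universal factor. Its exact value in that case remains open.

## Appendix A. Proof of Theorem 3

Let $U_t$ be the random walk started at $i$, and put $y(t)=(e^{-tL}Z)_i=\mathbb E Z_{U_t}$. By (3),
$$\langle a,(TZ)_i\rangle=\int_0^\infty\langle y(t),Se^{-tS}a\rangle\,dt.\tag{10}$$

### A.1 Proof of (i)

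If $\|Z\|_{2,\infty}\le1$, then $|y(t)|\le1$. So (10) gives $\Lambda(L,S)\le\ell(S)$.

For the converse, let $a$ attain $\ell(S)$, and put $g(t)=Se^{-tS}a/|Se^{-tS}a|$. This is a continuous curve of unit vectors. Take the unweighted tree rooted at $i$, of depth $N^2$, in which every non-leaf vertex has $N$ children. Set $Z_x=g(\mathrm{depth}(x)/N)$.

The depth $H_t$ of the walk increases at rate $N$, except at the leaves, and decreases at rate $1$, except at the root. Drive these moves by independent Poisson processes $A_t$ and $A'_t$ of rates $N$ and $1$. On the event $A_t<N^2$,
$$A_t-A'_t\le H_t\le A_t.$$
For each fixed $t$, it follows that $H_t/N\to t$ in probability as $N\to\infty$. Thus $y(t)\to g(t)$. By dominated convergence, (10) tends to $\ell(S)$. ∎

### A.2 Proof of (ii)

*Upper bound.* The quantity $\ell(S)$ is unchanged by scaling $S$, so assume the spectrum lies in $[1,\kappa]$. Put $\tau=1/(2\kappa)$ and
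$$v(t)=\begin{cases}8\tau/5,&0\le t<\tau,\\ 4t,&\tau\le t\le\frac12,\\ 2e^{t-1/2},&t>\frac12.\end{cases}$$
We claim that for $1\le s\le\kappa$,
$$\int_0^\infty s^2e^{-2st}v(t)\,dt\le\int_0^\infty s^2e^{-2st}\,4t\,dt=1.\tag{11}$$
It suffices to compare the integrals over the two outer intervals.

On $[0,\tau]$, consider the probability density proportional to $e^{-2st}$. Its mean decreases with $s$, and $2s\tau\le1$. So the mean is at least $\tau(e-2)/(e-1)>2\tau/5$, and the mean of $4t$ exceeds $8\tau/5$.

On $[\frac12,\infty)$, the two integrals are $2s^2e^{-s}/(2s-1)$ and $(s+1)e^{-s}$. The first is at most the second because $s\ge1$. This proves (11).

For a unit vector $a$, Cauchy–Schwarz and (11) now give
$$\Big(\int_0^\infty|Se^{-tS}a|\,dt\Big)^2\le\int_0^\infty|Se^{-tS}a|^2v(t)\,dt\int_0^\infty\frac{dt}{v(t)}\le\frac58+\frac14\log\kappa+\frac12.$$

*Lower bound.* Assume $\kappa>1$, and let
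$$\phi(t)=\int_1^\kappa(st)^2e^{-2st}\,\frac{ds}s.$$
Since $\int_0^\infty ue^{-2u}du=\frac14$, we have $\phi\le\frac14$ and $\int_0^\infty\phi(t)\,\frac{dt}t=\frac14\log\kappa$. In particular $\sqrt\phi\ge2\phi$.

Take $S=\mathrm{diag}(\kappa^{j/k})_{j\le k}$ and $a_j=k^{-1/2}$. By Riemann sums, $|Se^{-tS}a|^2\to\phi(t)/(t^2\log\kappa)$ as $k\to\infty$. Fatou's lemma gives
$$\liminf_{k\to\infty}\ell(S)\ge\frac1{\sqrt{\log\kappa}}\int_0^\infty2\phi(t)\,\frac{dt}t=\frac12\sqrt{\log\kappa}.\qquad∎$$

## Appendix B. Proof of Theorem 4

### B.1 Proof of (i)

Let $\|Z\|_{2,\infty}\le1$, $|a|=1$ and $p(t)=e^{-tS}a$. The right side of (10) is $-\int_0^\infty\langle y,p'\rangle\,dt$. Split this integral at
$$\tau=\frac1{2d},\qquad\tau'=\frac{2+\log m}{2\lambda_2}.$$
We have $\tau\le\tau'$ because $\lambda_2\le2d$.

On $[0,\tau]$, use $|y'|\le\|LZ\|_{2,\infty}\le2d$ and $|p(t)-p(\tau)|\le1$. Integration by parts gives
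$$-\int_0^\tau\langle y,p'\rangle\,dt=\langle y(0),p(0)-p(\tau)\rangle+\int_0^\tau\langle y',p-p(\tau)\rangle\,dt\le2.$$

On $[\tau,\tau']$, use $\int_0^\infty4t|p'|^2dt=1$. By Cauchy–Schwarz, the contribution is at most
$$\int_\tau^{\tau'}|p'|\,dt\le\tfrac12\sqrt{\log(\tau'/\tau)}.$$

For $t\ge\tau'\ge1/\lambda_2$, we have $|y'(t)|\le\|Le^{-tL}\|\,\|Z\|_F\le\sqrt m\,\lambda_2e^{-\lambda_2t}$. Hence
$$-\int_{\tau'}^\infty\langle y,p'\rangle\,dt=\langle y(\tau'),p(\tau')\rangle+\int_{\tau'}^\infty\langle y',p\rangle\,dt\le1+e^{-1}.$$
Adding the three bounds proves (6). ∎

### B.2 Proof of (ii)

The upper bound follows from (6). For the lower bound, fix a vertex $i$ and let $\rho$ be the largest integer such that $2\rho+1$ is less than the girth. Then $\log\rho\ge\log\log m-O(1)$.

Until its $\rho$-th jump, $H_t=\mathrm{dist}(i,U_t)$ has the same law as the distance process on the infinite $d$-regular tree. Away from zero, that process increases at rate $d-1$ and decreases at rate $1$. It is transient, and by the law of large numbers its speed is $d-2$.

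Fix $\eta>0$. Let $S$ be diagonal, with entries $s_j=e^{-(j-1)\eta}/\log\rho$ for all $j\ge1$ such that $s_j\ge(\log\rho)/\rho$. Their number $k$ satisfies $k\eta\sim\log\rho$. Put
$$\psi(u)=2ue^{-u},\qquad Z_{xj}=\sqrt\eta\ \psi\Big(\frac{s_j\,\mathrm{dist}(i,x)}{d-2}\Big).$$
The function $r\mapsto\psi(e^r)^2$ is unimodal, is bounded by one, and has integral one. Comparing a sum with this integral gives $|Z_x|^2\le1+\eta$.

By (3),
$$(TZ)_{ij}=\sqrt\eta\int_0^\infty e^{-u}\ \mathbb E\,\psi\Big(\frac{s_jH_{u/s_j}}{d-2}\Big)\,du.$$
For fixed $u>0$, all the times $u/s_j$ lie in $[u\log\rho,\ u\rho/\log\rho]$. The walk jumps at rate $d$, so the probability of $\rho$ jumps by the end of this interval tends to zero. The expectation therefore tends to $\psi(u)$, uniformly in $j$.

Since $\int_0^\infty e^{-u}\psi(u)\,du=\frac12$, dominated convergence gives $(TZ)_{ij}=\sqrt\eta\,(\frac12+o(1))$, uniformly in $j$. Thus
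$$\Lambda(L,S)^2\ge\frac{(1+o(1))\log\rho}{4(1+\eta)}.$$
Let $m\to\infty$ and then $\eta\to0$. ∎

## Appendix C. Proof of Corollary 1

The upper bound follows from Theorems 1 and 3, together with $\omega_{m,k}\le k$.

For the lower bound, let $q=\min\{k,\lfloor\log_2m\rfloor,\lfloor\log_4\kappa\rfloor\}$, and assume $q\ge1$. Consider the path $1,\dots,m$, and let $s=2(\cosh\gamma-1)$ with $\gamma>0$. The vector $r=R_{1/s}(1,\cdot)$ satisfies $(sI+L)r=0$ at the vertices $2,\dots,m$. Hence $r_x$ is proportional to $\cosh(\gamma(m-x+\frac12))$.

The entries of $r$ sum to one. For an integer $y$ with $2y\le m$, and $\gamma=1/y$, telescoping gives
$$\sum_{y<x\le2y}r_x=\int_y^{2y}\frac{\gamma\cosh(\gamma(m-u))}{\sinh(\gamma m)}\,du\ge\int_y^{2y}\gamma e^{-\gamma u}\,du=e^{-1}-e^{-2}>0.23.$$

Let $S$ be diagonal, with $s_j=2(\cosh 2^{1-j}-1)$ for $j\le q$ and $s_j=s_q$ for $j>q$. Since $s_1<4$ and $s_q\ge4^{1-q}$, its condition number is at most $4^q\le\kappa$.

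Set $Z_{xj}=1$ if $j\le q$ and $2^{j-1}<x\le2^j$, and $Z_{xj}=0$ otherwise. Then $\|Z\|_{2,\infty}=1$, and each of the first $q$ coordinates of $(TZ)_1$ exceeds $0.23$. ∎

## Appendix D. Proof of Corollary 2

Write $T=T_{2\alpha L,S}$. Then $b_i(\alpha)=(T\Theta^*-\Theta^*)_i$ and $\nu_i(\alpha)=(T(Z-\Theta^*))_i$.

**Proof of (7).** Subtracting $\Theta_i^*$ from every row leaves the bias unchanged, so assume $\Theta^*_i=0$. Repeat the upper bound of Section 5.3, using Lemma 3(ii) in place of Lemma 3(i). For optimality, repeat the lower bound of that section with $c_j=\min(j,m)$ and the maximizer from Lemma 3(ii).

**Proof of (8).** Apply the identity $R_t-I=-tR_tL$ in each eigendirection, with $t=2\alpha/s_j$. This gives
$$T\Theta^*-\Theta^*=-2\alpha\,T(L\Theta^*S^{-1}),$$
and (8) follows from the definition of $\Lambda$.

**Proof of (9).** Fix $j$, and let
$$\xi=(Z-\Theta^*)u_j=\frac{\Omega X^Tu_j}{ns_j}.$$
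Its entries are i.i.d., with mean zero and variance at most $\sigma^2/(ns_j)$. Also $\langle\nu_i(\alpha),u_j\rangle=(R_{2\alpha/s_j}\xi)_i$.

Take parameters $2\alpha_0/s_j=t_1\le\dots\le t_N$. Draw the hierarchy of Theorem 2(i) independently of $\xi$, and let $C_1\subseteq\dots\subseteq C_N$ be the clusters of $i$. Given these sets, the averages $\bar\xi_{C_l}$ form a reverse martingale. By Jensen's inequality and Doob's $L^2$ inequality,
$$\mathbb E\max_l(R_{t_l}\xi)_i^2\le\mathbb E\max_l\bar\xi_{C_l}^{\,2}\le\frac{4\sigma^2}{ns_j}\,\mathbb E\frac1{|C_1|}.$$
Moreover,
$$\mathbb E\frac1{|C_1|}=\mathbb E\,(\Pi_{F_1})_{ii}=(R_{t_1})_{ii}=s_j\big[(s_jI+2\alpha_0L)^{-1}\big]_{ii}.$$

Let the finite set of parameters increase to a dense subset of $[t_1,\infty)$. Continuity in $t$ and monotone convergence extend the bound to the supremum. Summing over $j$ proves the first inequality in (9).

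For the second, expand $[(s_jI+2\alpha_0L)^{-1}]_{ii}$ in the eigenvectors of $L$. The constant eigenvector contributes $1/(ms_j)$, and the others together contribute at most $1/(s_j+2\alpha_0\lambda_2)$. ∎
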